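# Global Interaction Identifiability from a Single Sinusoid for an NDS with Generic Quadratic Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the interactions of a heterogeneous networked dynamic system (NDS) can be recovered from its steady-state response to one sinusoid applied at one subsystem. Each subsystem is a known, strictly proper state-space model of order at least three, with a quadratic nonlinearity and scalar interaction ports. The linear part of the NDS is stable. Conditions are given that involve only the subsystem coefficients and hold for almost all of them. Under these conditions, a connection matrix is globally identifiable if and only if each subsystem can be reached from the actuator and can reach a sensor. This holds for *every* connection matrix, at all but finitely many frequencies and all sufficiently small amplitudes, with no knowledge of the topology. When the graph condition holds, the response even determines the NDS, up to an affine state transformation, among all quadratic-bilinear systems of no higher order. For connection matrices without self-loops, sufficiency extends to bilinear terms, outside a countable set of values of their common gain. Over a compact set of stable models, least squares estimates are strongly consistent under arbitrarily slow, nonresonant sampling.

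## I. Introduction

In a large engineering or biological system, the dynamics of the parts are often better known than their interactions, and few parts can be excited or measured. A basic question for such a networked dynamic system (NDS) is which experiments determine its subsystem connection matrix (SCM). For linear subsystems, the known answers are rank and path conditions that may require many actuators and sensors [2]–[4].

Zhou and Li [1] study an NDS with quadratic-bilinear time-invariant (QBTI) subsystems, building on the linear results of [5]. They express the harmonics of its steady-state response through generalized transfer function matrices (TFMs), and fit the SCM to estimates of a few of these. Whether the harmonics determine the SCM is not settled there, and the choice of probing frequencies and the removal of uniform sampling are left open. Their estimates may also be asymptotically biased, because each harmonic is replaced by its leading term.

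This paper answers the identifiability question for almost all quadratic subsystems of order at least three with scalar ports, when the linear part of the NDS is stable. One small sinusoid, with a frequency outside a finite set, identifies the SCM exactly when every subsystem is reachable from the actuator and can reach a sensor. For a strongly connected NDS with $N$ such subsystems, one scalar periodic waveform therefore determines all $N^2$ interaction parameters. With linear subsystems, the same experiment would supply two real numbers. No genericity is required of the SCM, so symmetric, Laplacian and zero-one matrices are covered, and so are matrices whose paths cancel.

The closest earlier result is that of Vanelli and Hendrickx [6], who obtain the same graph condition for discrete-time networks with generic static analytic activations. Their identifiability is local, holds for almost all weights on a known graph, and uses the whole input-output map. The results on acyclic networks in [7], [8] also assume a known graph and a family of experiments, and the global result for recurrent neural networks in [9] uses the whole input-output map. For lumped systems, [10] fits quadratic models to generalized TFMs measured at many frequencies, and [11] determines input classes that identify bilinear systems. That nonlinearities can lower excitation requirements was observed in adaptive control with a measured state [12].

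The proofs use the differential-algebraic view of identifiability [13]. Reading a network from its complex singularities goes back to Fefferman [14], and the use of irrational exponents at a movable pole to Kovalevskaya and Yoshida [15]. The excitation argument adapts an induction known for iterated integrals [16] and a bracket computation for polynomial control systems [17].

Section II states the problem and the assumptions. Section III gives the identifiability results, and Section IV the estimates. An example appears in Section V, and Section VI concludes. All proofs are in the appendix.

Throughout, $\mathbf i=\sqrt{-1}$, and a complex number is *irrational* if it is not in $\mathbb Q$. The field of rational functions of $z$ is $\mathbb C(z)$. A *quadratic map* $Q:\mathbb C^m\to\mathbb C^m$ has homogeneous quadratic entries, and $Q'(x)$ is its Jacobian matrix. A tilde marks the quantities of a competing model.

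## II. Problem Formulation and Preliminaries

Consider an NDS whose $i$-th subsystem, $i=1,\dots,N$, has state $x_i\in\mathbb R^{n_i}$ and obeys

$$\dot x_i=A_ix_i+Q_i(x_i)+b_iv_i+\beta_iu+\gamma\,(M_ix_iv_i+L_ix_iu),\tag{1a}$$

$$v_i=\sum_{j=1}^N\theta_{ij}c_jx_j,\qquad y_i=h_ix_i\quad(i\in\mathcal S).\tag{1b}$$

Here $Q_i$ is a quadratic map with real coefficients, $b_i,\beta_i$ are columns, $c_i,h_i$ are rows, and $\mathcal S$ is the set of measured subsystems. The scalar input acts on Subsystem 1, so $\beta_i=0$ for $i\ne1$. This is the model of [1] with identity descriptor matrices, scalar ports and no feedthrough. The gain $\gamma$ of the bilinear terms is zero until Theorem 3.

The SCM $\Theta=[\theta_{ij}]$ is unknown. Its graph has an edge $j\to i$ when $\theta_{ij}\neq0$. With $n=\sum n_i$, the assembled NDS is the QBTI system

$$\dot x=Ax+Q(x)+(B+Lx)u,\qquad y=Cx,\tag{2}$$

where $A=\operatorname{diag}\{A_i\}+[\theta_{ij}b_ic_j]$. Two systems of the form (2) are *affinely equivalent* if a substitution $x=S\tilde x+r$, with $S$ invertible, turns the equations of one into those of the other for every input.

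The following notions are needed for a quadratic map $Q$, always over $\mathbb C$.

- $Q$ is *nondegenerate* if $Q(x)=0$ implies $x=0$.
- An *idempotent* is a vector $e\ne0$ with $Q(e)=e$. It satisfies $Q'(e)e=2e$.
- A *Darboux polynomial* is a nonconstant polynomial $p$ with $\nabla p\cdot Q=\kappa p$ for some polynomial $\kappa$, possibly zero.
- $\operatorname{Hom}(\tilde Q,Q)$ is the set of matrices $S$ with $S\tilde Q(x)=Q(Sx)$ for all $x$.

**Assumption 1.** Each $Q_i$ is nondegenerate and has no Darboux polynomial, and $n_i\ge3$.

**Assumption 2.** Form a list that contains the number 2 once and, for each $i$ and each idempotent $e$ of $Q_i$, the $n_i-1$ eigenvalues of $Q_i'(e)$ left after deleting one copy of 2. Any two entries of this list have an irrational difference.

**Assumption 3.** For each idempotent $e$ of $Q_i$, the pair $(Q_i'(e),b_i)$ is controllable and $(c_i,Q_i'(e))$ is observable. So is $(h_i,Q_i'(e))$ if $i\in\mathcal S$. Moreover, $b_ic_i\ne Q_i'(r)$ for all $r\in\mathbb C^{n_i}$.

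**Assumption 4.** The entries of the power series $\xi(z)$ defined by $z\,d\xi/dz=Q_1(\xi)+\beta_1z$ and $\xi(0)=0$ are algebraically independent over $\mathbb C(z)$.

Assumption 2 expresses heterogeneity. None of the assumptions involves $\Theta$ or the matrices $A_i$.

**Lemma 1.** For any orders $n_i\ge3$, Assumptions 1–4 hold for all real subsystem coefficients outside a set of Lebesgue measure zero.

The probing signal is $u(t)=a\cos\omega t$, with $a,\omega>0$. When $A$ is Hurwitz, the equation

$$s\,(z\partial_z-w\partial_w)X=AX+Q(X)+(B+LX)(z+w)\tag{3}$$

has a unique formal solution $X(z,w;s)=\sum_{k+l\ge1}X_{kl}(s)z^kw^l$. Its coefficients are rational in $s$, with no poles on the imaginary axis. The coefficient $X_{k0}(s)$ is the $k$-th generalized TFM $G(s,\dots,s)$ of [1]. The next lemma is a standard description of the steady state (compare [21]).

**Lemma 2.** Let $A$ be Hurwitz. There is $\bar a>0$ such that, for every $\omega$, the series $X(z,w;\mathbf i\omega)$ converges absolutely for $|z|,|w|\le\bar a$. For $0<a\le\bar a$,

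$$x_s(t)=X\!\left(\tfrac a2e^{\mathbf i\omega t},\tfrac a2e^{-\mathbf i\omega t};\mathbf i\omega\right)$$

is a real periodic solution of (2), and it attracts every solution starting near the origin. On a compact set of SCMs with Hurwitz $A$, the number $\bar a$ and the bound on the series can be chosen uniformly, and $X$ is holomorphic in $\Theta$ near this set.

Write $y_s=Cx_s$. The SCM is called *identifiable from $(\omega,a)$* if no other SCM, with the same subsystems and input and with any initial state, produces the output $y_s$ on a time interval of positive length. The competing SCM may have any graph and need not be stabilizing.

## III. Identifiability from One Sinusoid

The first result concerns a lumped system. It rests on three properties.

- **(P1)** $Q$ is nondegenerate and has no Darboux polynomial. At each idempotent $e$, $Q'(e)$ has an irrational eigenvalue. The only invertible element of $\operatorname{Hom}(Q,Q)$ is $I$.
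- **(P2)** For $u=0$, the Jacobian of $(y,\dot y,\ddot y,\dots)$ with respect to $x$ has rank $n$ at some $x\in\mathbb C^n$.
- **(P3)** The entries of $X(z,0;s)$ are algebraically independent over $\mathbb C(s,z)$.

**Theorem 1.** Let system (2) have a Hurwitz $A$ and satisfy (P1)–(P3). For all but finitely many $\omega>0$, and for each such $\omega$ for all but finitely many $a\in(0,\bar a]$, the following holds. Any system of the form (2) and of order at most $n$ that produces $y_s$ on a time interval, under the same input, has order $n$ and is affinely equivalent to the true system.

For an NDS, the three properties follow from the subsystems and the graph, whatever the values of the weights. In the next three lemmas, Assumptions 1–4 are in force and $\gamma=0$. The inclusion of the $i$-th state space into $\mathbb C^n$ is denoted by $\iota_i$.

**Lemma 3.** $\operatorname{Hom}(Q_i,Q)=\{0,\iota_i\}$ for each $i$, and (P1) holds.

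**Lemma 4.** If every subsystem has a path to $\mathcal S$, then (P2) holds.

**Lemma 5.** If every subsystem can be reached from Subsystem 1, then (P3) holds.

Paths of length zero are allowed. Neither of the last two lemmas needs the linear part of the NDS to be controllable or observable. Together with Theorem 1, these lemmas give the main result.

**Theorem 2.** Let Assumptions 1–4 hold, let $\gamma=0$, and let $\Theta$ be any real SCM for which $A$ is Hurwitz.

1. Suppose every subsystem can be reached from Subsystem 1 and has a path to $\mathcal S$. Then, for all but finitely many $\omega>0$, and for each such $\omega$ for all but finitely many $a\in(0,\bar a]$, the conclusion of Theorem 1 holds and $\Theta$ is identifiable from $(\omega,a)$.
2. Otherwise, for every $\omega>0$ and $a\in(0,\bar a]$, other SCMs arbitrarily close to $\Theta$ produce the same output $y_s$.

The exceptional values may depend on $\Theta$. A frequency drawn from a continuous distribution avoids them with probability one, and every sufficiently small amplitude then works.

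The topology can be recovered even if the subsystem models are not known to the experimenter.

**Corollary 1.** In the first case of Theorem 2, let $(\omega,a)$ be nonexceptional. Suppose $y_s$ is also produced by an NDS of the form (1) with $\gamma=0$, total order at most $n$, and $\tilde N$ subsystems that are arbitrary except that $\tilde b_i,\tilde c_i\ne0$. Then $\tilde N\le N$. If $\tilde N=N$, then after renumbering the two networks have the same subsystem orders and the same edges between distinct subsystems.

With bilinear terms, the quadratic part of (2) depends on $\Theta$. Sufficiency survives in the following form.

**Theorem 3.** Let Assumptions 1–4 hold, and fix any matrices $M_i,L_i$. Let $\Theta$ have zero diagonal, make $A$ Hurwitz, and satisfy the graph condition of Theorem 2. For all real $\gamma$ outside a countable set, which may depend on $\Theta$, the first conclusion of Theorem 2 holds, with identifiability understood among SCMs with zero diagonal.

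## IV. Nonparametric and Parametric Estimation with Slow Sampling

Let $\mathbf\Theta$ be a compact set of SCMs with Hurwitz $A$ that contains the true $\Theta$. Take $a\le\bar a$, with $\bar a$ uniform on $\mathbf\Theta$. The NDS starts in the region of attraction of $x_s$, and the data are $y_m(t_k)=y(t_k)+\nu_k$ for $k=1,\dots,N_d$.

**Assumption 5.** The errors $\nu_k$ are uncorrelated, with zero mean and uniformly bounded variance. The instants $t_k$ are deterministic and tend to infinity. The empirical distribution of the phases $\omega t_k \bmod 2\pi$ converges weakly to a measure $\mathfrak m$ with infinite support.

Non-uniform sampling is allowed. For $t_k=kT$, the condition on the phases holds with uniform $\mathfrak m$ whenever $\omega T/2\pi$ is irrational, however large $T$ is.

A parametric estimate is

$$\widehat\Theta\in\arg\min_{\tilde\Theta\in\mathbf\Theta}\ \sum_{k=1}^{N_d}\big\|y_m(t_k)-y_s(t_k,\tilde\Theta)\big\|^2.\tag{4}$$

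The $l$-th harmonic of $y_s$ and its nonparametric estimate are

$$Y_l(\Theta)=\sum_{j-k=l}CX_{jk}(\mathbf i\omega)\left(\tfrac a2\right)^{j+k},\qquad \widehat Y_l=\frac1{N_d}\sum_{k=1}^{N_d}y_m(t_k)e^{-\mathbf il\omega t_k}.\tag{5}$$

**Theorem 4.** Let Assumption 5 hold, and let $\Theta$ be identifiable from $(\omega,a)$ within $\mathbf\Theta$, as guaranteed under the conditions of Theorem 2 or 3.

1. $\widehat\Theta\to\Theta$ almost surely as $N_d\to\infty$.
2. There is a finite $l_0$ such that $Y_0,\dots,Y_{l_0}$ determine $\Theta$ within $\mathbf\Theta$. If $\mathfrak m$ is uniform, every minimizer of $\sum_{l=0}^{l_0}\|\widehat Y_l-Y_l(\tilde\Theta)\|^2$ over $\mathbf\Theta$ converges to $\Theta$ almost surely.

The second estimate is the two-stage procedure of [1], with each harmonic fitted by its full series rather than by its leading term.

## V. An Illustrative Example

Take four subsystems with Hurwitz $A_i$, with $\gamma=0$ and $\mathcal S=\{4\}$. Let the only nonzero interactions be

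$$\theta_{21}=\theta_{31}=\theta_{42}=1,\qquad\theta_{43}=-1.$$

Give Subsystems 2 and 3 the same linear part, that is, $(A_2,b_2,c_2)=(A_3,b_3,c_3)$. The two paths then cancel to first order, so the TFM of the linear part of the NDS is identically zero.

The proof of Lemma 1 first chooses the $Q_i$, and then excludes finitely many proper algebraic sets of port vectors. Assumptions 1–4 therefore hold for almost all coefficients subject to these equalities. By Theorem 2, the response of $y_4$ to one nonexceptional sinusoid determines all 16 entries of $\Theta$.

If also $Q_2=Q_3$, then $x_2\equiv x_3$ in steady state, and $y_s\equiv0$. Thus some heterogeneity condition is indispensable.

## VI. Conclusions

For almost all quadratic subsystems of order at least three with scalar ports, a graph condition decides whether a stabilizing SCM is globally identifiable from one small sinusoid. The condition is valid for all values of the weights, and it leads to consistent estimates under slow sampling.

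Singular descriptor subsystems and degenerate quadratic terms, such as those of the lifted diode model in [1], are not covered. No finite test is given for Assumptions 1 and 4. No bound is proved on $l_0$, on the convergence rate, or on the cost of solving (4). Since high harmonics are weak, such quantitative bounds are the natural next question.

## Appendix I. Proofs of the Technical Results

**Proof of Lemma 1.** It suffices to place the exceptional coefficients in countably many proper algebraic sets.

*Assumption 1.* Degeneracy is the vanishing of a resultant. The top-degree part of a Darboux polynomial is again one. The maps having a homogeneous Darboux polynomial $p$ of degree $d$ form a constructible set. This set is closed, because $p$ can be normalized and $\kappa$ then stays bounded, so it is algebraic. It is proper by the following known result: for every $m\ge3$, there is a quadratic map on $\mathbb C^m$ without Darboux polynomials ([18] for $m=3$, and [19], [20] in general).

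*Assumption 2.* Two distinct idempotents are linearly independent. For $k=1,2$, the tuples $(Q_i,e_1,\dots,e_k)$ with independent idempotents form an affine bundle over the set of independent $k$-tuples. This variety is irreducible and has the same dimension as the space of maps $Q_i$. For two different subsystems, use the product of two such varieties with $k=1$.

Requiring two list entries to differ by a given rational number defines an algebraic subset of one of these varieties. This subset is proper. Indeed, the map with entries $x_k(x_k+\sum_{l\ne k}\alpha_{kl}x_l)$ has the $l$-th unit vector as an idempotent, with eigenvalues 2 and the arbitrary numbers $\alpha_{kl}$, $k\neq l$. The subset thus has smaller dimension, and so has its projection to the coefficients.

*Assumption 3.* Once the $Q_i$ are fixed, there are finitely many matrices $Q_i'(e)$, each with distinct eigenvalues. Controllability and observability are therefore generic. The matrices $Q_i'(r)$ form a subspace of dimension at most $n_i<n_i^2$, which cannot contain all matrices of rank one.

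*Assumption 4.* The coefficients of $\xi$ are polynomials in $(Q_1,\beta_1)$. The existence of a relation of degree at most $d$ among $z$ and the entries of $\xi$ is the vanishing of certain minors. So one example without such a relation suffices for each $d$.

Let $Q_1$ square each coordinate. Then $\xi_k=\varphi(\alpha_kz)$, where $\alpha_k$ is the $k$-th entry of $\beta_1$, $\varphi=-z\psi'/\psi$, and $\psi(z)=J_0(2\sqrt z)$ with $J_0$ the Bessel function. The function $\varphi$ is meromorphic and has infinitely many poles.

Suppose $z,\xi_1,\dots,\xi_{k-1}$ satisfy no relation of degree at most $d$. Fix a small closed disc about 0 on which they are holomorphic. By compactness and Hurwitz's theorem, the nonzero polynomials of degree at most $d$ in them have a bounded number of zeros in this disc. For large $\alpha_k$, the function $\xi_k$ has more poles there than this bound. But in a relation involving $\xi_k$, the leading coefficient must vanish at each of these poles. Induction on $k$ gives the example. ◇

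**Proof of Lemma 2.** Equation (3) expresses $((k-l)sI-A)X_{kl}$ through coefficients of lower total degree. For $s=\mathbf i\omega$, the inverses of these matrices are bounded by $\sup_{\alpha\in\mathbb R}\|(\mathbf i\alpha I-A)^{-1}\|$.

In the norm $\sum\|X_{kl}\|\bar a^{k+l}$, (3) is therefore a fixed-point equation for a contraction of a ball of radius $O(\bar a)$, provided $\bar a$ is small. The estimates are uniform on a complex neighborhood of a compact set of stabilizing SCMs, which gives holomorphy. The solution is real because $X_{lk}$ is the conjugate of $X_{kl}$. Finally, $x-x_s$ solves a linear equation with matrix $A+Q'((x+x_s)/2)+uL$, so a quadratic Lyapunov function for $A$ proves attraction. ◇

The proof of Theorem 1 needs a rigidity lemma. Fix $s,\rho\ne0$ and put $u=z+\rho/z$. A complex system of the form (2), with state $\tilde x\in\mathbb C^n$, defines a derivation by

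$$Dz=sz,\qquad D\tilde x=\tilde A\tilde x+\tilde Q(\tilde x)+(\tilde B+\tilde L\tilde x)u.$$

It extends uniquely to the algebraic closure of $\mathbb C(z,\tilde x)$.

**Lemma A.** Let $Q$ satisfy (P1). Let $x$ be a vector of $n$ elements of this closure that are algebraically independent over $\mathbb C(z)$ and satisfy

$$Dx=Ax+Q(x)+(B+Lx)u.\tag{A1}$$

Suppose that $x$ is rational in $(z,\tilde x)$, or that $\tilde Q$ has no Darboux polynomial. Then $x=S\tilde x+r$, with $S,r$ constant and $S$ invertible. This substitution relates the two state equations for every input. In particular,

$$S\in\operatorname{Hom}(\tilde Q,Q),\qquad S\tilde A=(A+Q'(r))S.\tag{A2}$$

**Proof.** *Step 1: $x$ has no poles.* Let $H$ be an irreducible hypersurface in $\mathbb C^*\times\mathbb C^n$. Near a general point of $H$, choose coordinates $(\tau,q)$ with $H=\{\tau=0\}$. Each branch of $x$ is a convergent Laurent series in some root $\tau^{1/m}$, with coefficients holomorphic in $q$. Suppose its order in $\tau$ is $\alpha<0$. By nondegeneracy, the right side of (A1) has order exactly $2\alpha$.

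If $D$ is tangent to $H$, then $Dx$ has order at least $\alpha$, which is impossible. Otherwise the coordinates can be chosen so that $D=\partial_\tau$. Comparing leading terms gives $\alpha=-1$ and $x=-e/\tau+o(1/\tau)$, with $e$ an idempotent.

By algebraic independence, the Jacobian of $(z,x)$ with respect to $(\tau,q)$ is not identically singular. For a general fixed $q$, it is a fundamental matrix of the variational equation of the system formed by $Dz=sz$ and (A1). It is single-valued in $\tau^{1/m}$.

In the variable $\tau^{1/m}$, that variational equation has a simple pole. Its residue is block triangular, with diagonal blocks $0$ and $-mQ'(e)$. At a simple pole, the monodromy has eigenvalues $e^{2\pi\mathbf i\lambda}$, where $\lambda$ runs through the eigenvalues of the residue. The monodromy here is trivial, so all eigenvalues of $Q'(e)$ are rational. This contradicts (P1).

All branches are thus bounded near a general point of every hypersurface. Hence the entries of $x$ are integral over $\mathbb C[z^{\pm1},\tilde x]$. If they are rational, they belong to this ring.

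*Step 2: $x$ is polynomial in $\tilde x$.* It remains to treat the case where $\tilde Q$ has no Darboux polynomial. Then $D$ is tangent to no hypersurface $\{p=0\}$. Indeed, if $p$ involved $\tilde x$, its top-degree part in $\tilde x$, at a general $z$, would be a Darboux polynomial. The hypersurfaces $z=\text{const}\neq0$ are not invariant either.

So we can take $D=\partial_\tau$ at a general point of any $H$. A bounded branch of $x$ has a limit at $\tau=0$ and solves a holomorphic differential equation in $\tau$. By uniqueness, it is holomorphic.

The finite normal cover defined by $x$ is therefore unramified in codimension one, and hence unramified, by purity of the branch locus. Every connected finite cover of $\mathbb C^*\times\mathbb C^n$ is obtained by adjoining a root of $z$. In both cases, the entries of $x$ thus lie in some $\mathbb C[z^{\pm1/m},\tilde x]$.

*Step 3: $x$ is affine, with constant coefficients.* Let $d\ge1$ be the degree of $x$ in $\tilde x$. Then $Q(x)$ has degree $2d$, while $Dx$ has degree at most $d+1$. So $d=1$ and $x=S(z)\tilde x+r(z)$, with $\det S\not\equiv0$ by independence.

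The quadratic terms of (A1) give $S(z)\in\operatorname{Hom}(\tilde Q,Q)$. Nondegeneracy gives $\|Q(x)\|\ge c\|x\|^2$ for some $c>0$. Every element of this set therefore satisfies

$$c\|S\|^2\le\|S\|\max_{\|x\|=1}\|\tilde Q(x)\|.\tag{A3}$$

A bounded complex algebraic set is finite, so $S$ is constant.

The linear terms give $Q'(r)=S(\tilde A+u\tilde L)S^{-1}-A-uL$. The linear map $r\mapsto Q'(r)$ is injective, because $Q'(r)r=2Q(r)$. Hence $r=r_0+ur_1$ with constant $r_0,r_1$.

The remaining terms express $r_1Du$ as a polynomial in $u$. The substitution $z\mapsto\rho/z$ fixes $u$ and changes the sign of $Du$, so $r_1=0$. Now (A1) is an identity that is affine in the nonconstant function $u$. It therefore holds for every value of $u$. ◇

**Proof of Theorem 1.** Put $s=\mathbf i\omega$, $\rho=a^2/4$ and $z=\frac a2e^{st}$. Call $(\omega,a)$ *good* if both of the following hold:

- the entries of $x_s$ are algebraically independent over $\mathbb C(z)$;
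- some $n\times n$ minor of the Jacobian of $(y,Dy,\dots)$ with respect to $x$ is a nonzero element of $\mathbb C[z^{\pm1},x]$.

*Step 1: for all but countably many $\omega$, all but countably many $a$ are good.* Fix finitely many distinct monomials in $(z,x)$. By (P3), the coefficient matrix of their expansions along $X(z,0;s)$ has a maximal minor that is a nonzero rational function of $s$.

Let $\mathbf i\omega$ not be one of its zeros. The Wronskian in $z$ of the monomials along $X(z,\rho/z;\mathbf i\omega)$ is then nonzero at $\rho=0$ and some $z_0$ with $\bar a/2<|z_0|<\bar a$. At $z_0$ it is holomorphic for $|\rho|<\bar a^2/2$, so it vanishes for only finitely many $a\in(0,\bar a]$. For the other $a$, the monomials are linearly independent on the annulus $\rho/\bar a<|z|<\bar a$, and hence on the circle $|z|=a/2$. There are countably many finite sets of monomials, which settles the first condition.

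By (P2), some Jacobian minor, viewed as a polynomial in $(z,w,x)$, is nonzero at $z=w=0$ for every $s$. It is divisible by $zw-\rho$ for only finitely many $\rho$. This settles the second condition.

*Step 2: at a good pair, the state is rational in the output.* Let $\mathbb K=\mathbb C(z,x)$ and $\mathbb F=\mathbb C(z,y,Dy,\dots)$. The Jacobian condition makes $\mathbb K$ a finite extension of $\mathbb F$.

Any $\mathbb F$-embedding of $\mathbb K$ into its algebraic closure commutes with $D$, since derivations extend uniquely. The image $\hat x$ of $x$ therefore solves (A1) and has independent entries. Lemma A, with the true system in both roles, gives $\hat x=Sx+r$. By (A2) and (P1), $S=I$ and $Q'(r)=0$, so $\hat x=x$. Hence $\mathbb K=\mathbb F$.

*Step 3: the conclusion holds at a good pair.* Let a complex system of order $\tilde n\le n$ produce $y_s$ along a local solution $\tilde x(t)$. All derivatives of $y_s$ lie in $\mathbb C(z,\tilde x(t))$. By Step 2, so do the entries of $x_s$.

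This field thus has transcendence degree at least $n$ over $\mathbb C(z)$. So $\tilde n=n$, and the entries of $\tilde x(t)$ are independent. The rational case of Lemma A gives $x=S\tilde x+r$. By independence, $C(S\tilde x+r)=\tilde C\tilde x$ holds identically, so the systems are affinely equivalent. By (A2) and (P1), the pair $(S,r)$ is unique, and hence real if both systems are real.

*Step 4: from countable to finite exceptional sets.* Call $(s,z,w,x)\in\mathbb C^{n+3}$ *bad* if some inequivalent complex system of order at most $n$, at some state, has the same output derivatives of all orders. Here the input is $u=z+w$, with $\dot z=sz$ and $\dot w=-sw$. By Hilbert's basis theorem, finitely many of these equalities imply the rest. By Chevalley's theorem, the bad set is constructible.

Given any nonzero polynomial $P(s,z,w,x)$, Step 1 supplies a good pair with $P(\mathbf i\omega,z,\rho/z,x)\not\equiv0$. By independence, $P$ does not vanish identically on the corresponding periodic orbit. By Step 3, that orbit has no bad point. So the bad set contains no nonempty Zariski open set. It therefore lies in $\{P=0\}$ for some nonzero $P$.

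The same observation shows that $P(s,z,w,X(z,w;s))$ is a nonzero power series in $(z,w)$. Its coefficients are rational in $s$, so it stays nonzero at $s=\mathbf i\omega$ for all but finitely many $\omega$.

For such an $\omega$, choose $t$ so that its value at $(\frac a2e^{st},\frac a2e^{-st})$ is not identically zero in $a$. This function is holomorphic for $|a|<2\bar a$, so it has finitely many zeros in $(0,\bar a]$. For every other $a$, the polynomial $P$ has only isolated zeros along the orbit. Every time interval then contains a point that is not bad. ◇

**Proof of Lemma 3.** Give $V_i=\mathbb C^{n_i}$ the commutative product $(x,x')\mapsto Q_i'(x)x'$. By Bézout's theorem, a nondegenerate quadratic map in dimension $m$ has $2^m-1$ idempotents, counted with multiplicity. By Assumption 2, neither 0 nor 1 is an eigenvalue of any $Q_i'(e)$. In particular, $Q_i$ has $2^{n_i}-1$ distinct idempotents.

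A nonzero ideal of $V_i$ contains an idempotent $e$, and hence contains $Q_i'(e)V_i=V_i$. So $V_i$ is simple, and a nonzero $S\in\operatorname{Hom}(Q_i,Q_j)$ is injective.

For each idempotent $e$, the vector $Se$ is then an idempotent, and the spectrum of $Q_j'(Se)$ contains that of $Q_i'(e)$. Assumption 2 forces $j=i$ and $Se=e$. The fixed space of $S$ is thus a subalgebra with $2^{n_i}-1$ idempotents, so $S=I$. Since $Q=\bigoplus Q_j$, this gives $\operatorname{Hom}(Q_i,Q)=\{0,\iota_i\}$. An invertible $S\in\operatorname{Hom}(Q,Q)$ then satisfies $S\iota_i=\iota_i$ for all $i$, so it equals $I$.

The map $Q$ is clearly nondegenerate. Some block of each of its idempotents is an idempotent of a $Q_i$, which supplies an irrational eigenvalue. If a Darboux polynomial of $Q$ involved $x_j$, its top-degree part in $x_j$, with the other variables fixed at general values, would be a Darboux polynomial of $Q_j$. ◇

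**Proof of Lemma 4.** Let $d_i$ be the length of a shortest path from $i$ to $\mathcal S$. Choose an idempotent $e_i$ of $Q_i$, put $K_i=Q_i'(e_i)$, and choose nonzero points $t_i$ on distinct rays from the origin of the complex $t$-plane.

Suppose (P2) fails. Along every solution with $u=0$, the variational equation then has a nonzero solution $\delta$ with $C\delta\equiv0$. Take $x_i(0)=e_i/(\varepsilon t_i)$, and replace $t,x_i,\delta_i$ by $\varepsilon t,\ x_i/\varepsilon,\ \varepsilon^{-d_i}\delta_i$. The equations become

$$\dot x=Q(x)+\varepsilon Ax,\qquad \dot\delta_i=(Q_i'(x_i)+\varepsilon A_i)\delta_i+\sum_j\varepsilon^{1+d_i-d_j}\theta_{ij}b_ic_j\delta_j.$$

No negative power occurs, since $\theta_{ij}\neq0$ implies $d_j\le d_i+1$. Normalize $\|\delta(0)\|=1$, and let $\varepsilon\to0$ along a subsequence. In the limit $x_i=e_i/(t_i-t)$, and

$$\dot\delta_i=\frac{K_i}{t_i-t}\,\delta_i+\sum_{j:\,d_j=d_i+1}\theta_{ij}b_ic_j\delta_j.\tag{A4}$$

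The space $\mathcal U$ of solutions of (A4) with $C\delta\equiv0$ is thus nonzero. It is invariant under the operator $T_k$ of analytic continuation along the loop that follows the $k$-th ray and circles $t_k$.

Define the depth of $\delta\ne0$ as the largest $d_k$ with $\delta_k\ne0$. Choose $\delta\in\mathcal U$ of least depth $d$. Its components at depth $d$ have the form $\delta_k=(t_k-t)^{-K_k}\delta_k^0$. If $d=0$, observability of $(h_k,K_k)$ gives $\delta=0$. So $d\ge1$.

Choose $j$ with $d_j=d$ and $\delta_j\neq0$, and then $i$ with $d_i=d-1$ and $\theta_{ij}\ne0$. Let $\ell$ be a left eigenvector of $K_i$ for an eigenvalue $\lambda\ne2$. By Assumption 3, $\ell b_i\ne0$. The function $\Phi=(t_i-t)^\lambda\ell\delta_i$ satisfies

$$\dot\Phi=\ell b_i\,(t_i-t)^\lambda\sum_{k:\,d_k=d}\theta_{ik}c_k\delta_k.\tag{A5}$$

*Case 1: $\delta_j=\alpha e_j(t_j-t)^{-2}$ with $\alpha\ne0$.* Then $(T_j-1)\delta$ has no component at depth $d$, so it vanishes by minimality. Hence $\Phi$ is single-valued near $t_j$, and $\dot\Phi$ has zero residue there. But by (A5), this residue is

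$$-\lambda(t_i-t_j)^{\lambda-1}\alpha\theta_{ij}(\ell b_i)(c_je_j),$$

which is nonzero by Assumption 3.

*Case 2: $\delta_j$ has a component for an eigenvalue $\mu\ne2$ of $K_j$.* Apply the product of the operators $T_j-e^{-2\pi\mathbf i\mu'}$ over all eigenvalues $\mu'\ne\mu$. One factor is $T_j-1$, which removes the other components at depth $d$. By Assumption 2, the $\mu$-component survives. So we may assume that the only nonzero component at depth $d$ is $\delta_j=(t_j-t)^{-\mu}e'$, with $e'$ an eigenvector.

By minimality, $T_i\delta=\delta$ and $T_j\delta=e^{-2\pi\mathbf i\mu}\delta$. Thus $T_i$ and $T_j$ multiply $\Phi$ by constants, and their commutator fixes $\Phi$. Since $c_je'\neq0$, (A5) shows that $(t_i-t)^\lambda(t_j-t)^{-\mu}$ has zero integral over the Pochhammer contour. That integral is a nonzero multiple of

$$(1-e^{2\pi\mathbf i\lambda})(1-e^{-2\pi\mathbf i\mu})\,\frac{\Gamma(1+\lambda)\Gamma(1-\mu)}{\Gamma(2+\lambda-\mu)}.$$

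It does not vanish, because $\lambda$, $\mu$ and $\lambda-\mu$ are irrational. Both cases are therefore impossible. ◇

**Proof of Lemma 5.** Put $\varepsilon=1/s$, $z=s^2\zeta$, $x_1=s\xi$ and $\eta=\operatorname{col}\{x_i\}_{i\ge2}$, and partition $A$ accordingly. At $w=0$, equation (3) becomes

$$D\xi=Q_1(\xi)+\beta_1\zeta+\varepsilon A_{11}\xi+\varepsilon^2A_{12}\eta,\qquad D\eta=vg+\varepsilon f(\eta).\tag{A6}$$

Here $D=\zeta\,d/d\zeta$, $v=c_1\xi$, $g=\operatorname{col}\{\theta_{i1}b_i\}_{i\ge2}$, and $f(\eta)=A_{22}\eta+\operatorname{col}\{Q_i(x_i)\}_{i\ge2}$.

The linear part of (A6) is nilpotent at $\varepsilon=0$. So the coefficients of its series solution are rational in $\varepsilon$ and regular at 0. At $\varepsilon=0$, $\xi$ is the series of Assumption 4.

Now treat $\zeta,\xi,\eta,\varepsilon$ as indeterminates. Let $\mathbb F=\mathbb C(\zeta,\xi)$, and let $\mathcal R$ be the ring of polynomials in $\eta$ over the local ring $\mathbb F[\varepsilon]_{(\varepsilon)}$. Equation (A6), with $D\zeta=\zeta$ and $D\varepsilon=0$, defines a derivation of $\mathcal R$. By Assumption 4, the series can be substituted into every element of $\mathcal R$. Let $\mathcal I$ be the kernel of this substitution. We must show that $\mathcal I=0$.

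The ideal $\mathcal I$ is $D$-invariant, and $\varepsilon p\in\mathcal I$ implies $p\in\mathcal I$. Let $\mathcal J\subset\mathbb F[\eta]$ be its reduction modulo $\varepsilon$. It suffices to prove $\mathcal J=0$. Clearing denominators and using Assumption 4 shows that $1\notin\mathcal J$.

The ideal $\mathcal J$ is invariant under $\partial+v\nabla_g$. Here $\nabla_g$ is the derivative in $\eta$ along $g$, and $\partial$ acts on $\mathbb F$ by $\partial\zeta=\zeta$ and $\partial\xi=Q_1(\xi)+\beta_1\zeta$.

*Step 1: a fact about $\mathbb F$.* Suppose $\phi\in\mathbb F$ satisfies $\partial\phi=\alpha_0+\alpha_1v$ with complex $\alpha_0,\alpha_1$. The denominator of $\phi$ in $\mathbb C(\zeta)[\xi]$ divides its own derivative. By Assumption 1, it does not involve $\xi$.

If $\phi$ had positive degree in $\xi$, its top-degree part would give a Darboux polynomial with $\kappa=0$. So $\phi\in\mathbb C(\zeta)$. It follows that $\alpha_1=0$, then that $\alpha_0=0$, and then that $\phi$ is constant.

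Applying this row by row, in a basis that makes the matrix strictly triangular, gives:

(∗) If $Z$ is a nilpotent complex matrix, $\alpha$ a complex vector, and a vector $\phi$ over $\mathbb F$ satisfies $\partial\phi+vZ\phi+\alpha=0$, then $\phi$ is constant and $\alpha=0$.

*Step 2: $\mathcal J$ is generated by $\mathcal J_0=\mathcal J\cap\mathbb C[\eta]$.* The ideal $\mathcal J_0$ is invariant under $\nabla_g$. So $\nabla_g$ acts on $W=\mathbb C[\eta]/\mathcal J_0$, and it is locally nilpotent there.

Suppose $\mathcal J\ne\mathbb F\otimes\mathcal J_0$. In a monomial order that refines degree, take a monic $p\in\mathcal J$ outside $\mathbb F\otimes\mathcal J_0$ with least leading monomial. The element $(\partial+v\nabla_g)p$ of $\mathcal J$ has only smaller monomials, so it lies in $\mathbb F\otimes\mathcal J_0$.

By (∗), the class of $p$ in $\mathbb F\otimes W$ is constant. So $p$ is congruent modulo $\mathbb F\otimes\mathcal J_0$ to an element of $\mathbb C[\eta]$, which then lies in $\mathcal J_0$. This contradicts the choice of $p$.

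*Step 3: $\mathcal J_0$ is invariant under $\nabla_f$.* For $p\in\mathcal J_0$, there is $q\in\mathbb F[\eta]$ with $p+\varepsilon q\in\mathcal I+\varepsilon^2\mathcal R$. It is unique modulo $\mathcal J$, so its class defines a $\mathbb C$-linear map $\phi:\mathcal J_0\to\mathbb F\otimes W$. Modulo $\varepsilon^2$,

$$D(p+\varepsilon q)=v\nabla_gp+\varepsilon\,(\nabla_fp+\partial q+v\nabla_gq).$$

The feedback term $\varepsilon^2A_{12}\eta$ does not appear. Subtract $v$ times the element of $\mathcal I$ attached to $\nabla_gp$, and divide by $\varepsilon$. This gives

$$\partial\phi(p)+v\big(\nabla_g\phi(p)-\phi(\nabla_gp)\big)+\nabla_fp=0\quad\text{in }\mathbb F\otimes W.$$

Restrict $p$ to a bounded degree. All terms then lie in $\mathbb F\otimes W'$ for a finite-dimensional $\nabla_g$-invariant subspace $W'$. On the resulting finite-dimensional space of linear maps, $\phi\mapsto\nabla_g\phi-\phi\nabla_g$ is nilpotent. By (∗), $\nabla_fp=0$ in $W$.

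*Step 4: generation of subalgebras.* We claim that a vector $\sum_{i\in\Lambda}\alpha_i\iota_ib_i$, with all $\alpha_i\neq0$, generates the algebra $\bigoplus_{i\in\Lambda}V_i$.

The subalgebra of $V_i$ generated by $b_i$ contains an idempotent $e$ and is invariant under $Q_i'(e)$. It equals $V_i$ by controllability. For larger $\Lambda$, fix $j\in\Lambda$. By induction, the generated subalgebra projects onto $V_j$ and onto the sum of the other factors.

Its intersection with $V_j$ is then an ideal of $V_j$. If this ideal were zero, the subalgebra would be the graph of a nonzero homomorphism from the other factors to $V_j$, contrary to Lemma 3. Since $V_j$ is simple, the subalgebra contains $V_j$, and the claim follows.

*Step 5: $\mathcal J_0=0$.* The polynomial vector fields that preserve $\mathcal J_0$ form a Lie algebra and a $\mathbb C[\eta]$-module, and they include $f$ and $g$. Let $E$ be the space of constant fields among them. For $\chi,\chi'\in E$, the bracket $[\chi',[\chi,f]]$ is the algebra product of $\chi$ and $\chi'$. So $E$ is a subalgebra. By Step 4, it contains $V_i$ for every $i\ge2$ with $\theta_{i1}\ne0$.

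Suppose $V_j\subset E$, and take $\chi\in V_j$ with $c_j\chi=1$. Modulo fields with values in $V_j$, which all preserve $\mathcal J_0$, the bracket $[\chi,f]$ equals $\sum_{i\ne1,j}\theta_{ij}\iota_ib_i$. By Step 4 again, $E$ contains $V_i$ for each out-neighbor $i\ge2$ of $j$.

By reachability, $E$ contains all constant fields. A proper ideal that is invariant under all partial derivatives is zero. Hence $\mathcal J_0$, $\mathcal J$ and $\mathcal I$ all vanish. ◇

**Proof of Theorem 2.** Under the graph condition, Lemmas 3–5 show that Theorem 1 applies. Let an SCM $\tilde\Theta$ produce $y_s$. Its NDS has the same $Q$, so (A2) and (P1) give $S=I$ and $\tilde A-A=Q'(r)$.

The matrix $Q'(r)$ is block diagonal, and $b_i,c_j\neq0$. So $\tilde\theta_{ij}=\theta_{ij}$ for $i\ne j$. The diagonal blocks give $(\tilde\theta_{ii}-\theta_{ii})b_ic_i=Q_i'(r_i)$, and Assumption 3 forces $\tilde\theta_{ii}=\theta_{ii}$.

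Conversely, if Subsystem $j$ cannot be reached from Subsystem 1, its steady state is zero. Changing column $j$ of $\Theta$ then leaves $x_s$ a solution. If Subsystem $j$ has no path to $\mathcal S$, the subsystems that do have one obey a closed set of equations not involving row $j$. That row can be changed without affecting the output. ◇

**Proof of Corollary 1.** By Theorem 1 and (A2), $S$ maps the state space of each competing subsystem onto an ideal of $\bigoplus V_i$. If an element of an ideal has a nonzero $i$-th block $x_i$, the ideal contains $\iota_iQ_i(x_i)\ne0$, and hence all of $V_i$. So each competing state space maps onto a sum of the $V_i$, which gives $\tilde N\le N$.

If $\tilde N=N$, then $S=\operatorname{diag}\{S_i\}$ after renumbering. Since $Q'(r)$ is block diagonal, (A2) gives $\tilde\theta_{ij}\tilde b_i\tilde c_j=\theta_{ij}S_i^{-1}b_ic_jS_j$ for $i\ne j$. ◇

**Proof of Theorem 3.** The matrix $A$ does not depend on $\gamma$. Properties (P2) and (P3) follow from the nonvanishing of countably many minors. These are polynomial in $\gamma$, and can be chosen nonzero at $\gamma=0$ by Lemmas 4 and 5. So both properties hold outside a countable set.

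Let $Q_\gamma$ be the quadratic part of (2). Each of the following conditions defines a constructible set of $\gamma\in\mathbb C$:

- $Q_\gamma$ is degenerate;
- $Q_\gamma$ has a homogeneous Darboux polynomial of a given degree;
- $Q_\gamma$ has an idempotent at which its Jacobian has a given rational spectrum;
- $\operatorname{Hom}(Q_i,Q_\gamma)\neq\{0,\iota_i\}$ for a given $i$.

A constructible subset of $\mathbb C$ is finite or cofinite. So it suffices to show that none of these sets accumulates at 0. For the first three, take limits of normalized zeros, normalized Darboux polynomials or idempotents, and use Lemma 3. For small $\gamma$, the norms of the idempotents are bounded above and away from zero.

For the fourth, (A3) bounds $S\in\operatorname{Hom}(Q_i,Q_\gamma)$ uniformly for small $\gamma$. So $S$ approaches $\{0,\iota_i\}$ as $\gamma\to0$, and its blocks $S_j$, $j\ne i$, tend to zero. The values of $Q_i$ span $V_i$, since their span is a nonzero ideal. The $j$-th block of $SQ_i(x)=Q_\gamma(Sx)$ therefore gives

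$$\|S_j\|\le c\,(\|S_j\|+|\gamma|)\,\|S_j\|$$

for a constant $c$. Hence $S_j=0$ for small $\gamma$. Since $\theta_{ii}=0$, the remaining block lies in $\operatorname{Hom}(Q_i,Q_i)=\{0,I\}$.

Outside a countable set, (P1) thus holds and Theorem 1 applies. If $\tilde\Theta$ has zero diagonal, then $\iota_i\in\operatorname{Hom}(Q_i,\tilde Q)$. So the matrix $S$ of (A2) satisfies $S\iota_i=\iota_i$ for every $i$. This gives $S=I$ and $\tilde Q=Q_\gamma$.

If $\gamma M_i\ne0$, the equality $\tilde Q=Q_\gamma$ determines row $i$ of the SCM. If $\gamma M_i=0$, the off-diagonal blocks in block row $i$ of $Q_\gamma'(r)$ vanish, and $\tilde A=A+Q_\gamma'(r)$ determines that row. ◇

**Proof of Theorem 4.** Put $\Delta(t,\tilde\Theta)=y_s(t,\tilde\Theta)-y_s(t,\Theta)$. By Lemma 2, its $l$-th Fourier coefficient is $O(2^{-|l|})$, uniformly on $\mathbf\Theta$. The definition (4) gives

$$\frac1{N_d}\sum_k\|\Delta(t_k,\widehat\Theta)\|^2\le\frac2{N_d}\sum_k\big(\nu_k+y(t_k)-y_s(t_k,\Theta)\big)^T\Delta(t_k,\widehat\Theta).\tag{A7}$$

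The transient contribution tends to zero, because $t_k\to\infty$.

The sequences $Z_k=(2^{-|l|/2}\nu_ke^{\mathbf il\omega t_k})_{l\in\mathbb Z}$ are orthogonal random elements of $\ell^2$ with bounded second moments. Their averages tend to zero almost surely, by Rajchman's argument. Indeed, the average at $N_d=m^2$, and its largest change before $(m+1)^2$, both have second moment $O(m^{-2})$, which is summable. By the Cauchy–Schwarz inequality, the noise contribution in (A7) tends to zero uniformly on $\mathbf\Theta$.

The functions $\|\Delta(\cdot,\tilde\Theta)\|^2$ form a compact family of continuous functions of the phase. Their sample averages therefore converge uniformly to their integrals against $\mathfrak m$. So at any limit point $\Theta^*$ of $\widehat\Theta$, the function $\Delta(\cdot,\Theta^*)$ vanishes on the support of $\mathfrak m$. It is analytic and this support is infinite, so it vanishes identically. Identifiability gives $\Theta^*=\Theta$.

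For the second part, the $Y_l$ are holomorphic near $\mathbf\Theta$. A decreasing sequence of analytic sets is stationary on a compact set. So finitely many of the equations $Y_l(\tilde\Theta)=Y_l(\Theta)$, $l\ge0$, imply all of them on $\mathbf\Theta$. Since the outputs are real, they imply $\tilde\Theta=\Theta$.

If $\mathfrak m$ is uniform, the limits above give $\widehat Y_l\to Y_l(\Theta)$ almost surely. Continuity and compactness then give convergence of the minimizers. ◇
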